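# Multitask LQG Control from a Finite Output History: Sharp Asymptotics of the Heterogeneity Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller shared by many linear quadratic Gaussian (LQG) tasks pays a heterogeneity bias relative to the task-specific optima. We ask how small this bias can be when the controller is an arbitrary time-invariant function of the last $p$ outputs. We consider analytic, identifiable task families whose parameter has a compactly supported density. We assume that every optimal controller is stable and that one finite-window linear controller stabilizes all tasks. The smallest bias is then $(r\,\mathbb E[g^{-2}]+o(1))\log p/p$. Here $r$ counts the controller parameters that the optimally controlled output does not reveal, and $g$ is an explicit $\mathcal H_\infty$ norm. For state feedback with unknown $(A,B)$, $r=n_xn_u$. The bound is attained by a policy that stores these parameters in the trajectory of the plant. Linear history controllers, in contrast, have a bias bounded away from zero unless all tasks share an optimal controller.

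## I. Introduction

Multitask control seeks one policy that performs well across a distribution of systems. Under partial observation, this policy usually acts on a finite history. Toso, Fallah, Stamouli, Pappas, and Anderson [1] study linear history policies for multitask LQG and bound their optimality gaps by a heterogeneity bias. Such bounds leave open how much of the bias is unavoidable, and how much a longer history can remove.

A nonlinear policy can try to infer its task from the history. However, optimally controlled trajectories need not identify the task [8], and adaptive LQR has regret of order $\sqrt T$ over $T$ steps [7]. This suggests a bias of order $p^{-1/2}$ for a history of length $p$.

The true bias is much smaller. A policy can perturb the plant so that what it has learned remains visible in later outputs. The leading term of the bias is the cost of maintaining this record, and we compute it exactly.

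**Contributions.** All results assume an analytic, identifiable task family, stable optimal controllers, and a common finite-window stabilizer (Assumptions 1–3). The heterogeneity need not otherwise be small.

- We prove that every policy using the last $p$ outputs has optimality gap at least $(r g^{-2}-o(1))\log p/p$ on all but a vanishing fraction of tasks. This includes randomized and time-varying policies.
- We construct a deterministic, time-invariant policy that attains the same constant on average over tasks. It is discontinuous, and we do not claim that policy gradient finds it.
- We compare other policy classes when the optimal controller varies with the task. Linear input-output history policies have bias at least a positive constant. Nonlinear policies with noisy input readings have bias between $c/p$ and $o(\log p/p)$. With one exact past input, the infimum of the bias is zero.

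The appendix contains the full proofs.

**Related Work.** The closest results concern linear common controllers: [1], which uses the history representation of [2], and the domain randomization analyses [3], [4]. Nonlinear policies on a finite measurement window are trained and analyzed for families of LQG systems in [5]. Finite-window approximation with a known model is treated in [6]. To our knowledge, the optimal dependence of the heterogeneity bias on the history length was not known, even in order of magnitude.

Our proofs use several classical ideas. Actions and the environment serve as memory in finite-memory bandits [9], [10] and in reinforcement learning [11]. Signaling through a plant goes back to Witsenhausen [12], and hiding data in the digits of an input to Bismut [13]. Our lower bound follows the pattern of Rissanen's bound for most parameters [14]. Our policy combines pulse signaling at the capacity per unit cost [15], error correction by feedback [16], and coding with side information [17]. The additional difficulty here is that there is no encoder that knows the message and no clock. One fixed function of the window must read the record, rewrite it, and control the plant.

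**Notation.** Logarithms are natural. The $j$-th impulse response coefficient of a filter $\mathcal F$ is $\mathcal F[j]$. Constants $c>0$ and those in $O(\cdot)$ do not depend on $p$ or on the task. A quantity is *negligible* if it is $O(p^{-k})$ for every $k$.

## II. Setup

A task with parameter $\theta\in\mathbb R^d$ is the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, and $y_t\in\mathbb R^{n_y}$. The noises are independent, white, and Gaussian, with covariances $W$ and $V$. The cost of a policy $\pi$ is
$$J_\theta(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),$$
where $Q\succeq0$ and $R\succ0$. We set $J_\theta(\pi)=\infty$ unless $\mathbb E\|x_t\|^2$ is finite and $o(t)$. The output cost in [1] has this form up to a constant. All seven matrices may depend on $\theta$.

**Task-specific optimum.** Let $P$ and $S$ be the stabilizing solutions of the control and filter Riccati equations. Define
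$$\Lambda=R+B^\top PB,\quad K=-\Lambda^{-1}B^\top PA,\quad \Sigma=CSC^\top+V,\quad L=SC^\top\Sigma^{-1},$$
$$A_K=A+BK,\qquad A_c=A_K(I-LC).$$
The optimal controller, with cost $J^\star_\theta$, is $u=\mathcal K_\theta y$, where
$$\mathcal K_\theta=KL+K(I-LC)(zI-A_c)^{-1}A_KL.$$
We take $x_0\sim N(0,S)$, and all signals vanish at negative times.

**Assumption 1 (Task distribution).** The task matrices are real-analytic on a connected open set $\mathcal O\subset\mathbb R^d$. On $\mathcal O$, the solutions $P$ and $S$ exist, $\Sigma\succ0$, and $C(zI-A)^{-1}B$ is not identically zero. The task distribution $\mu$ has a density and compact support $\Theta\subset\mathcal O$.

By the implicit function theorem, $P$ and $S$ are analytic in $\theta$. State feedback, with $C=I$, $V=0$, and $W\succ0$, is allowed.

**Assumption 2 (Stable controllers).** The matrix $A_c$ is Schur stable on $\mathcal O$. Some finite impulse response controller $u=\mathcal K_0y$ stabilizes every task in $\Theta$.

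The first condition is automatic under state feedback, where $A_c=0$. The second parallels the common stabilization assumed in [1]. It holds with $\mathcal K_0=0$ for stable plants.

**Assumption 3 (Identifiability).** Consider the loop $u=\mathcal K_0y+b$. For some fixed $m_0$, let $\psi(\theta)$ list the first $m_0$ impulse response coefficients from $b$ to $y$, and the first $m_0$ stationary autocovariances of $y$ when $b=0$. Then $\|\psi(\theta)-\psi(\theta')\|\ge c\|\theta-\theta'\|$ on $\Theta$.

**Definition II.1 (Heterogeneity bias).** A *$p$-history policy* is a Borel map $u_t=\pi(y_t,\dots,y_{t-p+1})$. Its optimality gap is $\Delta_\theta(\pi)=J_\theta(\pi)-J_\theta^\star$. The heterogeneity bias is
$$\mathcal B_p=\inf_\pi\ \mathbb E_{\theta\sim\mu}\,\Delta_\theta(\pi).$$

Histories that also contain inputs are treated in Section V.

> **Goal.** Determine $\lim_{p\to\infty}(p/\log p)\,\mathcal B_p$ in terms of the task family.

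## III. The Deviation Dynamics

We first describe how a deviation from optimal control appears in the output. Let $s_t$ be the Kalman prediction of $x_t$. Under any causal policy,
$$s_{t+1}=A(s_t+Le_t)+Bu_t,\qquad y_t=Cs_t+e_t,\qquad s_0=0,$$
where $e_t\sim N(0,\Sigma)$ is independent of the past. The *deviation* is $a_t=u_t-K(s_t+Le_t)$. Define the stable filters
$$H=I+C(zI-A_K)^{-1}A_KL,\qquad \mathcal G=C(zI-A_c)^{-1}B,\qquad \mathcal N=I+K(I-LC)(zI-A_c)^{-1}B.$$
The inverse $H^{-1}=I-C(zI-A_c)^{-1}A_KL$ is also stable.

**Lemma III.1.** Under any causal policy,
$$y=H(e+\mathcal Ga),\qquad u=\mathcal K_\theta y+\mathcal Na. \tag{1}$$
If the cost is finite, then
$$\Delta_\theta(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,a_t^\top\Lambda a_t. \tag{2}$$

**Definition III.1 (Signaling gain).** $g(\theta)=\|\Sigma^{-1/2}\mathcal G\Lambda^{-1/2}\|_{\mathcal H_\infty}$.

The gain $g$ is continuous. It is positive because $H\mathcal G=C(zI-A)^{-1}B\,(I+K(zI-A_K)^{-1}B)\neq0$.

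Let $\varphi(\theta)$ list the stationary autocovariances of the optimally controlled output $He$ at lags $0,\dots,2n_x$. Let $\kappa(\theta)=(\mathcal K_\theta[0],\dots,\mathcal K_\theta[2n_x])$.

**Definition III.2 (Hidden dimension).**
$$r=\max_{\mathcal O}\operatorname{rank}D(\varphi,\kappa)-\max_{\mathcal O}\operatorname{rank}D\varphi.$$
A point is *regular* if it attains both maxima.

**Lemma III.2.** The regular points form an open set of full measure. Each lies in a box with analytic coordinates $(\alpha,\beta,\gamma)$, where $\alpha$ is a subvector of $\varphi$ and $\beta\in\mathbb R^r$ is a subvector of $\kappa$. On this box, $(\varphi,H,\Sigma)$ depends only on $\alpha$, and $\mathcal K_\theta$ depends only on $(\alpha,\beta)$.

Thus the controller needs $\beta$, but the optimally controlled output carries no information about it.

## IV. Heterogeneity Bias Bounds

Assumptions 1–3 are in force from now on.

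**Theorem IV.1 (Lower Bound).** For every $\eta\in(0,1)$,
$$\sup_\pi\ \mu\Big\{\theta:\ \Delta_\theta(\pi)<(1-\eta)\frac{r}{g(\theta)^2}\frac{\log p}{p}\Big\}\longrightarrow0 ,$$
where the supremum is over $p$-history policies. If $\kappa$ is not constant, then also $\mathcal B_p\ge c/p$ for large $p$. Both claims remain true if $\pi$ may depend on $t$ and on a fresh random seed at each step.

*Proof idea.* The actions of an accurate policy reveal $\beta$ to precision about $p^{-1/2}$, so the window must carry about $\frac r2\log p$ nats on $\beta$. By (1) and (2), it carries at most about $\frac12g^2p\,\Delta_\theta$. See Appendix B.

**Theorem IV.2 (Upper Bound).** Fix $\eta\in(0,1/10)$ and an open set $\mathcal Z$ containing the irregular points of $\Theta$. Let $r_\theta=r$ outside $\mathcal Z$ and $r_\theta=d$ on $\mathcal Z$. For large $p$ there are $p$-history policies $\pi_p$ such that, uniformly on $\Theta$,
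$$\Delta_\theta(\pi_p)\le(1+20\eta)\frac{r_\theta}{g(\theta)^2}\frac{\log p}{p}+O\Big(\frac{\log\log p}{p}\Big).$$
The bound persists if each input is perturbed causally by at most $p^{-3}$.

*Proof idea.* The policy occasionally identifies the task. It then stores each coordinate of $\beta$ by waiting until the fractional part of an output happens to encode that value, and marking that moment with a weak pulse. It renews the mark before the mark leaves the window. Rare strong pulses correct misread marks. See Appendix C.

The two bounds give the main result.

**Theorem IV.3 (Exact Leading Term).** Under Assumptions 1–3,
$$\boxed{\ \lim_{p\to\infty}\frac{p}{\log p}\,\mathcal B_p=r\ \mathbb E_{\theta\sim\mu}\big[g(\theta)^{-2}\big].\ }$$

*Proof.* The function $g^{-2}$ is bounded on $\Theta$, and $\Delta_\theta\ge0$. Theorem IV.1 therefore gives the lower bound as $\eta\to0$. The irregular points form a null set, so $\mu(\mathcal Z)$ can be made arbitrarily small. Integrate the bound of Theorem IV.2, let $p\to\infty$, and then let $\eta$ and $\mu(\mathcal Z)$ tend to zero. ∎

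**Remark IV.1.** Suppose that $r=0$, that $\kappa$ is not constant, and that all points of $\Theta$ are regular. Taking $\mathcal Z=\emptyset$ gives $c/p\le\mathcal B_p\le O(\log\log p/p)$.

## V. Input-Output Histories

The history used in [1] is $z_{t,p}=(u_{t-1},\dots,u_{t-p},y_t,\dots,y_{t-p+1})$. Its value depends on whether the policy is linear and on how accurately the inputs are recorded.

**Theorem V.1.** Suppose that $\kappa$ is not constant.

1. There is $c>0$ such that every linear policy $u_t=\widetilde Kz_{t,p}$, for every $p$, has $\mathbb E\,\Delta_\theta\ge c$.
2. Suppose each input is recorded with independent Gaussian noise of fixed positive definite covariance. Then the bias of Borel policies is at least $c/p$ for large $p$, and is $o(\log p/p)$.
3. Over Borel policies $u_t=\pi(u_{t-1},y_t)$, the infimum of $\mathbb E\,\Delta_\theta$ is zero.

The proof is in Appendix D. Part 3 uses the digits of a noiseless real number as unlimited memory. Part 2 shows that any such recording noise restores a positive bias.

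## VI. Examples

**Corollary VI.1 (State Feedback).** Let $y_t=x_t$, fix $Q,R,W\succ0$, and let $\theta=(A,B)$. Suppose $\mu$ has a density and compact support in a connected open set of controllable pairs. Suppose one static gain stabilizes this support. Then
$$\mathcal B_p\sim n_xn_u\ \mathbb E\Big[\big\|W^{-1/2}B(R+B^\top PB)^{-1/2}\big\|^{-2}\Big]\frac{\log p}{p}.$$
For scalar systems, the constant is $\mathbb E[W(P+R/B^2)]$.

*Proof.* Here $L=I$, $\Sigma=W$, $A_c=0$, and $\mathcal G=z^{-1}B$, which gives $g$. Assumption 3 holds because the impulse response gives $B$, and the autocovariances at lags zero and one give $A+B\mathcal K_0$.

The vector $\varphi$ is in smooth bijection with $A_K$, and $\kappa$ with $K$. The pair $(A_K,K)$ determines $P\succ0$ through $P=Q+K^\top RK+A_K^\top PA_K$. If $A$ is invertible, so is $A_K=(I+BR^{-1}B^\top P)^{-1}A$. The optimality condition $RK+B^\top PA_K=0$ then determines $B$ smoothly, and $A=A_K-BK$. Hence $(A,B)\mapsto(A_K,K)$ is generically a local diffeomorphism, and $r=n_xn_u$. ∎

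**Misaligned actuators.** Take a partially observed task with two inputs, $R=I$, and a nonzero stable optimal controller. Replace $B$ by $BO_\theta$, where $O_\theta$ is a rotation by an angle in a short interval. The optimal controller rotates, while the optimally controlled output is unchanged. Thus $r=1$, the gain $g$ is constant, and $\mathcal B_p\sim g^{-2}\log p/p$.

## VII. Conclusions and Future Work

Under Assumptions 1–3, the $\log p/p$ term of the heterogeneity bias is a storage cost. Each hidden controller parameter requires $\frac12\log p$ nats in the window, and each nat costs $2/g^2$ per window. Open questions include the exact order when $r=0$, the case of unstable optimal controllers, and whether trained policies approach this limit. Our construction has a transient that is polynomial in $p$, so finite-horizon versions are also of interest.

## Appendix Roadmap

Appendix A collects standard facts and proves the lemmas of Section III. Appendices B and C prove the lower and upper bounds. Appendix D treats input-output histories. Throughout, $\ell=\lceil\log^2p\rceil$, $h=p^{-1/2}$, and $p$ is large. Lengths such as $p/4$ and $\sqrt p$ are rounded to integers.

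## Appendix A. Auxiliary Results

**Fano's inequality [18].** Suppose a decoder identifies each of $M$ laws $\mathsf P_i$ with error probability at most $P_e$. Then, for any law $\mathsf Q$,
$$(1-P_e)\log M\le\log2+\max_i\mathrm{KL}(\mathsf P_i\|\mathsf Q).$$

**Fractional parts.** If the variance of a Gaussian variable lies in a fixed compact subset of $(0,\infty)$, its fractional part has a density bounded above and below by positive constants, whatever its mean.

**Small gain.** Fix $\rho<1$. Suppose $\|\widehat{\mathcal K}[j]-\mathcal K_\theta[j]\|\le\epsilon\rho^j$ for all $j$, with $\epsilon$ small. Then $\widehat{\mathcal K}$ stabilizes task $\theta$ exponentially, uniformly on $\Theta$. Each closed-loop impulse response differs from that under $\mathcal K_\theta$ by $O(\epsilon)$ in an exponentially weighted $\ell_1$ norm. This follows from a Neumann series in that norm.

### A.1 Proof of Lemma III.1

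Run the optimal controller on the observed outputs. Its state obeys $\tilde s_{t+1}=A_K(\tilde s_t+L\tilde e_t)$, where $\tilde e_t=y_t-C\tilde s_t$. Thus $y=H\tilde e$ and $\mathcal K_\theta y=K(\tilde s+L\tilde e)$. The difference $\xi=s-\tilde s$ satisfies
$$\tilde e=e+C\xi,\qquad \xi_{t+1}=A_c\xi_t+Ba_t,\qquad u-\mathcal K_\theta y=a+K(I-LC)\xi.$$
This proves (1).

By the Riccati equation, the expected stage cost equals
$$\operatorname{tr}(PW)+\mathbb E\|\Lambda^{1/2}(u_t-Kx_t)\|^2+\mathbb E\,x_t^\top Px_t-\mathbb E\,x_{t+1}^\top Px_{t+1}.$$
The filtering error is orthogonal to $a_t$, and its covariance does not depend on the policy. Summing over $t$ gives (2). ∎

### A.2 Proof of Lemma III.2

A nonzero analytic minor vanishes only on a null set, which proves the first claim. At a regular point, choose a maximal set $\alpha$ of entries of $\varphi$ with independent differentials. Extend it by $r$ entries $\beta$ of $\kappa$, and then to a coordinate system. By maximality of the ranks, on a small box $\varphi$ depends only on $\alpha$, and $\kappa$ only on $(\alpha,\beta)$.

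A transfer function of order at most $n_x$ is determined by its first $2n_x+1$ coefficients. Hence $\kappa$ determines $\mathcal K_\theta$, and $\varphi$ determines the spectral density $H\Sigma H^*$. Uniqueness of the monic minimum-phase spectral factor then determines $H$ and $\Sigma$. ∎

## Appendix B. Lower Bound

**Lemma B.1 (Packing).** Let $p^{-2}\le\epsilon\le p^{-1/2}$ and $x>0$. Suppose $\theta_1,\dots,\theta_M\in\Theta$ satisfy $\Delta_{\theta_i}(\pi)\le\epsilon$, and the vectors $\kappa(\theta_i)$ are pairwise at least $x\sqrt\epsilon$ apart. Put $p'=p+\sqrt p$ and $D=\max_i\|\theta_i-\theta_1\|$. Then, uniformly in $\pi$,
$$\big(1-O(x^{-2})-o(1)\big)\log M\le\log2+\max_i\tfrac12\Big(g(\theta_i)\sqrt{p'\Delta_{\theta_i}(\pi)}+O(1+\sqrt p\,D)\Big)^2.$$
If all $\varphi(\theta_i)$ are equal, $D$ may be replaced by zero.

*Proof.* Draw $t_0$ uniformly from $\{0,\dots,T-1\}$. We will let $T\to\infty$ with $p$ and $M$ fixed. The decoder observes $t_0$, the $p'$ outputs starting at $t_0$, and the seeds at those times. By (1) and (2), the time-averaged second moments of $a$ and $y$ are $O(\epsilon)$ and $O(1)$.

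**Decoding.** The decoder can compute the last $\sqrt p$ inputs of the block. It regresses them on $(y_t,\dots,y_{t-\ell})$. By (1), the residual of the coefficients $\mathcal K_{\theta_i}[0],\dots,\mathcal K_{\theta_i}[\ell]$ is $\mathcal Na$ plus a negligible tail. Its mean square is $O(\epsilon)$.

Write $y=He+H\mathcal Ga$. The stacked regressor built from $He$ has stationary covariance at least $cI$, since $H^{-1}$ is stable. Each of the $O(\ell^2)$ entries of its sample covariance has variance $O(p^{-1/2})$. The stacked regressor built from $H\mathcal Ga$ has mean square $O(\ell\epsilon)=o(1)$. Hence the sample covariance of the full regressor is bounded below by a positive constant with probability $1-o(1)$.

By Markov's inequality, least squares recovers $\kappa(\theta_i)$ with error below $x\sqrt\epsilon/2$, except with probability $O(x^{-2})+o(1)$.

**Divergence.** Apply $H_{\theta_1}^{-1}$ to the output block, starting from rest at $t_0$. This transformation is invertible. Under task $\theta_i$, equation (1) shows that the result at time $t$ is $e_t+m_t$, where
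$$m=\mathcal Ga-H_{\theta_i}^{-1}(y\mathbf 1_{<t_0})+(H_{\theta_1}^{-1}-H_{\theta_i}^{-1})(y\mathbf 1_{\ge t_0}).$$
For $t\ge t_0$, the drift $m_t$ depends only on times before $t$.

Consider the expected energies of these three terms over the block, weighted by $\Sigma^{-1}$ and averaged over $t_0$. As $T\to\infty$, the first is at most $g(\theta_i)^2p'\Delta_{\theta_i}(\pi)$, by (2) and the definition of $g$. The second is $O(1)$ by exponential decay. The third is $O(pD^2)$.

Let $\mathsf Q$ make the transformed outputs i.i.d. $N(0,\Sigma_{\theta_1})$, independent of $t_0$ and the seeds. Condition on the past before $t_0$, apply the chain rule, and remove the conditioning by convexity. This gives
$$\mathrm{KL}(\mathsf P_i\|\mathsf Q)\le\tfrac12\,\mathbb E\sum_{t=t_0}^{t_0+p'-1}\|\Sigma_{\theta_1}^{-1/2}m_t\|^2+O(pD^2).$$
The last term accounts for the covariance mismatch. Replacing $\Sigma_{\theta_1}$ by $\Sigma_{\theta_i}$ changes the square root of the first energy by $O(D\sqrt{p\epsilon})\le O(\sqrt p\,D)$. If the $\varphi(\theta_i)$ agree, so do $H$ and $\Sigma$, and all terms involving $D$ vanish. Minkowski's and Fano's inequalities complete the proof. ∎

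### B.1 Proof of Theorem IV.1

The first claim is trivial if $r=0$. Let $r\ge1$, and let $\mathcal E\subset\Theta$ be the set in the theorem. Work in a relatively compact box from Lemma III.2, and fix $(\alpha,\gamma)$. In this section of $\mathcal E$, take a maximal set of $M$ points whose $\beta$ coordinates are at least $h\log p$ apart.

Lemma B.1 applies with $\epsilon$ of order $\log p/p$, with $x\ge c\sqrt{\log p}$, and with $D=0$. It gives
$$\log M\le(1-\eta+o(1))\tfrac r2\log p.$$
By maximality, the section has volume $O(M(h\log p)^r)=o(1)$, uniformly in $\pi$, $\alpha$, and $\gamma$. Fubini's theorem and absolute continuity show that the $\mu$-measure of $\mathcal E$ in the box tends to zero. Finitely many boxes cover all but an arbitrarily small mass, which proves the first claim.

Now suppose $\kappa$ is not constant. Then $D\kappa\ne0$ almost everywhere. Hence there are a cube $U$ with $\mu(U)>0$ and a coordinate direction such that $\|\kappa(\theta)-\kappa(\theta')\|\ge c\|\theta-\theta'\|$ on each line of $U$ in that direction. Cut these lines into segments of length at most $h$.

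For $\delta\in(0,1)$, apply Lemma B.1 on one segment, with $\epsilon=\delta/p$, $D\le h$, and $x$ a large constant. It bounds $M$ by a constant independent of $\delta$. So the tasks with $\Delta_\theta\le\delta/p$ occupy length $O(\sqrt\delta\,h)$ in each segment, and volume $O(\sqrt\delta)$ in $U$. For a small fixed $\delta$, their mass is at most $\mu(U)/2$. Therefore $\mathbb E\,\Delta_\theta\ge\delta\mu(U)/(2p)$. ∎

## Appendix C. Upper Bound

In this appendix, constants may depend on $\eta$ and $\mathcal Z$. Causal input perturbations of size $p^{-3}$ are allowed throughout.

### C.1 Local Pulses

**Lemma C.1.** There are $\rho<1$ and a finite open cover $\{U_k\}$ of $\Theta$, with compact closures in $\mathcal O$, with the following properties.

**(a)** On $U_k$ there are bounded Lipschitz maps $\alpha$ and $\beta$, where $\alpha$ is a subvector of $\varphi$ and $\beta\in\mathbb R^{r_k}$, such that
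$$\|\mathcal K_\theta[j]-\mathcal K_{\theta'}[j]\|=O\big(\rho^j\|(\alpha,\beta)(\theta)-(\alpha,\beta)(\theta')\|\big).$$
Either $r_k=r$, or $U_k\subset\mathcal Z$ and $r_k=d$.

**(b)** Some unit vector $\nu_k$ satisfies $\max_{1\le i\le n_x}\|CA^{i-1}B\nu_k\|\ge c$ on $U_k$.

**(c)** There are an input sequence $b^k$ and a linear functional $f_k$ of the outputs, both supported on finitely many positive times. For every $\theta\in\overline{U}_k$, the noise-free response of the loop $u=\mathcal K_\theta y+b^k$ satisfies
$$f_k(y)>1,\qquad \sum_ta_t^\top\Lambda a_t<(1+\eta)/g(\theta)^2.$$
The stationary output without a pulse satisfies $\operatorname{Var}f_k(y)<1$.

*Proof.* By compactness, it suffices to find such a neighborhood of each point. For (a), use Lemma III.2 at a regular point. At an irregular point, take $\alpha$ empty and $\beta=\theta$. Part (b) holds because the plant transfer function is nonzero.

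For (c), the definition of $g$ gives a finitely supported $a$ with $\|\Sigma^{-1/2}\mathcal Ga\|_{\ell_2}=1$ and $\|\Lambda^{1/2}a\|_{\ell_2}^2<(1+\eta/2)/g^2$. Set
$$b=\mathcal Na,\qquad f(y)=\sum_t(\mathcal Ga)_t^\top\Sigma^{-1}(H^{-1}y)_t.$$
By (1), the response of $f$ to $b$ and the stationary variance of $f$ both equal one. Shrink $f$ slightly and enlarge $b$ slightly, so that all three inequalities are strict. Both sequences decay exponentially, so they can be truncated and then shifted to positive times. The strict inequalities persist on a neighborhood. ∎

By small gain, (c) also holds for controllers close to $\mathcal K_\theta$. Part (b) passes to the closed loop, because the open-loop response equals the closed-loop response filtered by $I-C(zI-A)^{-1}B\widehat{\mathcal K}$.

### C.2 The Policy

**Messages.** Given an estimate $\hat\theta\in\Theta$, choose the first $U_k$ that contains its neighborhood in $\Theta$ of a fixed small radius. The Lebesgue number lemma provides such a radius. The *message* is $(k,i_\alpha,i_\beta)$, where
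$$i_\alpha=\lfloor\alpha(\hat\theta)/h\rfloor,\qquad i_\beta=\lfloor\beta(\hat\theta)/h\rfloor.$$
For each message, fix a point $\bar\theta\in U_k$ with these integer parts. Let $\widehat{\mathcal K}$ consist of the first $\ell$ coefficients of $\mathcal K_{\bar\theta}$.

**Registers.** Put $q=\lceil\log^6p\rceil$. Register $0$ holds $(k,\,i_\alpha\bmod q)$. Register $j\in\{1,\dots,r_k\}$ holds the $j$-th entry of $i_\beta$. A *label* is a register together with one of its possible contents. Register $0$ has $O(q^d)$ labels, and the others have $O(\sqrt p)$. Assign to the labels disjoint intervals in $[1/2,1)$, each of length $\ell/p$.

**Resets and slots.** Let $\omega_t$ be the fractional part of the first entry of $y_t$. Given the past, its density is bounded above and below, under any policy.

- Time $t$ is a *reset* if $\omega_t<p^{-7}$.
- Time $t$ is *tagged* with a label if $\omega_t$ lies in that label's interval.
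- A *slot* with that label opens at a tagged time if none of the previous $4\ell$ times is tagged. It is complete $2\ell$ steps later.

**Reading a slot.** A slot that opens at $t$ has two tests. The first is positive if
$$\max_{1\le i\le n_x}\|y_{t+i}\|>D_0\sqrt{\log\log p}\quad\text{for register }0,$$
$$f_k(y_{t+\cdot})>(1+\eta)\sqrt{\log p}\quad\text{for registers }j\ge1.$$
The second is positive if $\max_{1\le i\le n_x}\|y_{t+\ell+i}\|>D_1\log p$. The slot *reads as marked* if exactly one test is positive. The constants $D_0$ and $D_1$ are chosen below.

**Experiment.** Suppose the window contains a reset, and let $\tau$ be the latest one. Until time $\tau+p/4$, propose the input $\mathcal K_0y$. Add an impulse of size $\sqrt p$ in channel $i$ at time $\tau+i\ell$, for $i=1,\dots,n_u$.

Form $\hat\psi$ from the responses to these impulses, divided by $\sqrt p$, and from the sample autocovariances on $[\tau+p/8,\tau+p/4)$. Let $\hat\theta$ be a Borel minimizer of $\|\psi(\cdot)-\hat\psi\|$ on $\Theta$. While $\tau$ remains in the window, compute the message from $\hat\theta$ and ignore slots that open before $\tau+p/3$.

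**Recall.** If the window contains no reset, read each register from its latest complete slot that reads as marked. Register $0$ is read first and gives $k$. Estimate $\alpha$ by the sample autocovariances $\hat\alpha$ of the last $p/2$ outputs. Take $i_\alpha$ to be the integer vector nearest to $\hat\alpha/h$ with the stored residues. If no valid message results, propose $\mathcal K_0y$.

**Control and writing.** Outside an experiment, and given a message, propose $\widehat{\mathcal K}y$ plus the following pulses. Consider a slot of a register $j\le r_k$ that opened at $t$. It is *due* if its label has the message's content and no slot of that register, opened in the $(1-3\eta)p$ steps before $t$, reads as marked.

- In a due slot, send a *mark*. For $j\ge1$, this is $(1+2\eta)\sqrt{\log p}\;b^k$, shifted by $t$. For $j=0$, it is an impulse along $\nu_k$ at time $t$.
- If the first test is positive and the slot is not due, or conversely, send a *correction*. This is an impulse along $\nu_k$ at time $t+\ell$.

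Each of the two impulses is scaled so that its response exceeds twice the threshold of its test. By Lemma C.1(b), the sizes are $O(\sqrt{\log\log p})$ and $O(\log p)$.

**Clipping.** Finally, clip the difference between the proposed input and $\mathcal K_0y$ to norm at most $p$.

Every quantity is recomputed from the current window, so these rules define a $p$-history policy. By clipping, $s_t$ and $a_t$ are always a Gaussian vector of bounded variance plus a term of size $O(p)$. In particular, $\mathbb E\|x_t\|^2$ is bounded in $t$, and
$$\mathbb E\|a_t\|^4=O(p^4). \tag{3}$$

### C.3 Retention of the Message

A *failure* occurs at time $t$ if one of the following holds.

- **(F1)** $\|e_t\|>\log p$ or $\|s_t\|>p^2$.
- **(F2)** For some $m\in[p/10,p]$ and $0\le j\le2\ell$, $\ \big\|\frac1m\sum_{i<m}e_{t-i}e_{t-i-j}^\top-\Sigma\mathbf 1_{j=0}\big\|>h\log p$.
- **(F3)** Some label opens no slot in $(t-\eta p,t]$, or $(t-p,t]$ contains more than $\sqrt p\log^3p$ tags.

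For $t\ge2p$, a failure has negligible probability. For (F1) and (F2), this follows from Gaussian tails and the Hanson–Wright inequality [19].

For (F3), each time is tagged with conditional probability $O(h\ell)$, so a Chernoff bound controls the number of tags. Next, split $(t-\eta p,t]$ into blocks of length $8\ell$. With conditional probability at least $c\ell^2/p$, a block has exactly one tag, which lies in its second half and has a prescribed label. That label is therefore missed with probability at most $e^{-c\ell}$. A union bound over labels finishes the argument.

**Lemma C.2.** Let $\tau\ge3p$ be a reset and $t\ge\tau+p/4$. Suppose there is no reset in $(\tau,t]$ and no failure in $[\tau-p,t]$. Put $\hat\epsilon=\|\hat\theta-\theta\|+h$. Then $\hat\epsilon=O(h\log p)$, and the policy uses the message of $\hat\theta$ throughout $[\tau+p/4,t]$. The marks of each register are at least $(1-3\eta)p$ apart. From time $\tau+p/3$ on,
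$$y=y^\circ+\text{pulse responses}+O(p^{-3}),\qquad a=a^\circ+\text{pulse responses}+O(p^{-3}). \tag{4}$$
Here $y^\circ$ and $a^\circ$ are the responses of the loop closed by $\widehat{\mathcal K}$ to the last $\ell$ innovations. In $\ell_1$ norm, their coefficients differ by $O(\hat\epsilon)$ from those of $H$ and from zero, respectively.

*Proof.* After $\ell$ steps of the experiment, the state at time $\tau$ has negligible effect. Since (F1) and (F2) do not occur, $\|\hat\psi-\psi(\theta)\|=O(h\log p)$. Assumption 3 gives the bound on $\hat\epsilon$. Thus $\theta\in U_k$, and Lemma C.1(a) lets us apply small gain to $\widehat{\mathcal K}$ with $\epsilon=O(\hat\epsilon)$. The truncation to $\ell$ coefficients is absorbed by increasing $\rho$.

We proceed by induction on time. As long as the message is unchanged, all signals are $O(\log p)$, clipping is inactive, and (4) holds. Choose $D_1$ so that $\|y^\circ\|\le\frac12D_1\log p$. At the second test of a slot, all earlier pulses have negligible effect. That test is therefore positive exactly when a correction was sent. Consequently, a complete slot of a register in use, opened from $\tau+p/3$ on, reads as marked exactly when it was due. Such a slot has the correct content, and the marks have the stated spacing.

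Since (F3) does not occur, each register receives its first mark by time $\tau+p/3+\eta p$. Afterwards its latest complete mark is at most $(1-2\eta)p+O(\ell)$ steps old. This mark and the $4\ell$ steps before it lie in the window.

When $\tau$ leaves the window, slots opened before $\tau+p/3$ are no longer ignored. They precede a true mark of the same register, so they affect neither the latest mark nor which slots are due. The data that decide whether a slot is due stay in the window during that slot, so the decision is recomputed consistently. Hence all registers are read correctly.

It remains to recover $i_\alpha$. Since (F2) does not occur, the sample autocovariances of $y^\circ$ are within $O(h\log p)$ of $\varphi(\theta)$. The window contains $O(\sqrt p\log^3p)$ pulses. Each changes a sum of output products by $O(\log^2p)$. Therefore $\|\hat\alpha/h-i_\alpha\|=O(\log^5p)<q/2$, and $i_\alpha$ is recovered exactly. This closes the induction. ∎

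### C.4 Proof of Theorem IV.2

It suffices to consider $t\ge2p^8$. Call $t$ *good* if its latest reset $\tau$ satisfies $p\le t-\tau\le p^8$ and no failure occurs in $[\tau-p,t]$. Call $t$ *settled* if every time in $[t-3\ell,t]$ is good. We bound each contribution to (2).

**Unsettled times.** A reset occurs in the last $p+3\ell$ steps with probability $O(p^{-6})$. The probability of no reset in the last $p^8/2$ steps is negligible, as is that of a relevant failure. By (3) and Cauchy–Schwarz, unsettled times contribute $O(p^2\cdot p^{-3})=O(1/p)$.

**Estimation error.** Suppose an experiment is completed without a failure. Then $\hat\psi-\psi(\theta)$ equals, up to $O(1/p)$, a vector of linear and quadratic expressions in the innovations after $\tau$. Given the past at $\tau$, these have mean square $O(1/p)$. Summing over the possible latest resets gives
$$\mathbb E[\hat\epsilon^2;\ t\text{ good}]\le\sum_{\tau\le t-p}O(p^{-7})\,O(1/p)\,(1-cp^{-7})^{t-\tau-p/4}=O(1/p).$$
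At a settled time $t$, the coefficients of $a^\circ_t$ are determined by time $t-\ell$, and they multiply later innovations. Hence $\mathbb E[\|a_t^\circ\|^2;\ t\text{ settled}]=O(1/p)$.

**Corrections.** We bound the probability that a slot opens at $t$, needs a correction, and has all times in $[t-\ell,t+\ell]$ good. Condition on the past at $t-\ell$, which fixes the message.

The vector $(y_t^\circ,\dots,y_{t+\ell}^\circ)$ is then centered Gaussian. The eigenvalues of its covariance are bounded above and below, because its filter is close to $H$ and $H^{-1}$ is stable. So the first entry of $y^\circ_t$ has variance at least $c$ given $y^\circ_{t+1},\dots,y^\circ_{t+\ell}$, and its fractional part has a bounded conditional density.

The first test uses only outputs after $t$. Thus the joint probability of a tag and a test error is at most a constant times the total length of the label intervals, times the corresponding Gaussian tail. The $O(p^{-3})$ error in (4) at most doubles the intervals and changes the tails by a constant factor. By Lemma C.1(c), the three cases are as follows.

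| Error of the first test | Total interval length | Gaussian tail |
|---|---|---|
| False alarm, $j\ge1$ | $O(\ell p^{-1/2})$ | $O(p^{-(1+\eta)^2/2})$ |
| Missed mark, $j\ge1$ | $O(\ell/p)$ | $O(p^{-\eta^2/2})$ |
| Either error, $j=0$ | $O(\ell q^d/p)$ | $O((\log p)^{-cD_0^2})$ |

In the second row, only labels with the message's content can be due. For large $D_0$, each product is $O(1/(p\log^2p))$. One correction costs $O(\log^2p)$, so corrections contribute $O(1/p)$.

**Marks.** Marks of one register at good times are at least $(1-3\eta)p$ apart. This follows from Lemma C.2 if they follow the same reset, and from $t-\tau\ge p$ otherwise. A mark costs at most $(1+2\eta)^2(1+\eta)g(\theta)^{-2}\log p$ for $j\ge1$, and $O(\log\log p)$ for $j=0$. Since $\theta\in U_k$, we have $r_k\le r_\theta$.

**Conclusion.** Truncate each pulse response after $\ell$ steps, with negligible error. The responses to different marks then have disjoint supports, as do the responses to different corrections. Substitute (4) in (2), and separate the marks from the other terms by Young's inequality. This gives
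$$\Delta_\theta(\pi_p)\le\frac{(1+\eta)^2(1+2\eta)^2}{1-3\eta}\,\frac{r_\theta}{g(\theta)^2}\frac{\log p}{p}+O\Big(\frac{\log\log p}{p}\Big).$$
For $\eta<1/10$, the first factor is at most $1+20\eta$. ∎

## Appendix D. Proof of Theorem V.1

**Part 1.** A linear history policy defines a causal time-invariant filter $u=\mathcal Ky$. In closed loop, $a=\mathcal Ae$ for a causal filter $\mathcal A$. By (2), $\Delta_\theta\ge c\sum_{j\le2n_x}\|\mathcal A[j]\|^2$. By (1), as formal power series,
$$\mathcal K-\mathcal K_\theta=\mathcal N\mathcal A(I+\mathcal G\mathcal A)^{-1}H^{-1}.$$
The filter $\mathcal G$ is strictly causal. So if $\Delta_\theta\le1$, the first $2n_x+1$ coefficients of the right side are $O(\sqrt{\Delta_\theta})$. Let $\bar\kappa$ list the first $2n_x+1$ coefficients of $\mathcal K$. Then
$$\Delta_\theta\ge c\min\{1,\|\bar\kappa-\kappa(\theta)\|^2\}.$$
A nonconstant analytic $\kappa$ is not $\mu$-almost surely constant. The expectation of the right side is therefore bounded below, uniformly in $\bar\kappa$.

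**Part 2.** Append $u_{t-1}$ to the state and its noisy reading to the output. The optimal controller ignores the reading, $A_c$ gains only zero eigenvalues, and Assumptions 1–3 remain true. Under optimal control, the cross-spectrum of the reading and $y$ is $z^{-1}\mathcal K_\theta H\Sigma H^*$. Hence the augmented $\varphi$ determines $\kappa$, and Lemma III.2 forces $r=0$. Theorems IV.1 and IV.3 give the claim.

**Part 3.** Fix $p$ and a Borel bijection $\iota:\mathbb R^{pn_y}\to[0,1)$ with $\iota(0)=0$. Let $Y_t$ be the output window, and let $\bar u_t=\pi_p(Y_t)$. Apply $\bar u_t$ with its first entry replaced by
$$p^{-3}\big(\lfloor p^3\bar u_{t,1}\rfloor+\iota(Y_t)\big).$$
Then $u_{t-1}$ determines $Y_{t-1}$, so $u_t$ is a Borel function of $(u_{t-1},y_t)$. It differs from $\bar u_t$ by at most $p^{-3}$. By Theorem IV.2, its gap is $O(\log p/p)$ uniformly on $\Theta$. Since $p$ is arbitrary, the infimum is zero. ∎
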